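\documentclass[conference,letter]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\allowdisplaybreaks

\begin{document}
\title{How Anonymous Is an Unmatched Vertex? List-Size Exponents for Graphs with Community Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The de-anonymization of a single vertex in a pair of correlated random graphs with community structure is considered. The number of communities and the edge alphabet are fixed. The edge distributions are arbitrary, subject to a mutual information of $O(\log n/n)$ per edge, which is the scale of the matching threshold. A vertex that cannot be matched may still be confined to a list of $n^D$ candidates, and the objective is to find $D$. When community memberships are known, an achievability result and a converse bound $D$ by the value of one minimum-cut problem at two arbitrarily close values of a parameter. Away from critical parameters the bounds meet, and the limiting law of $D$ has a single-letter description. For dense and for subsampled sparse Erd\H{o}s-R\'enyi graphs, $D\to1$ everywhere strictly below the matching threshold. Above it, generic sparse graphs have a dense set of exponents, each taken by a positive fraction of the vertices. Finally, side-information is shown to matter for anonymity. In a model with three communities, revealing the memberships turns an asymptotically uniform posterior into a list of size $n^{\epsilon}$, with $\epsilon$ as small as desired.
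\end{abstract}

\section{Introduction}
Graph matching is a standard model for attacks on anonymized networks. An agent holds a labeled graph and a correlated graph whose labels have been removed, and tries to restore the labels. Shirani, Garg and Erkip \cite{SGE,SGE2} formulated the problem for graphs with marked edges and community structure. They gave necessary conditions and sufficient conditions for matching almost all vertices, and observed that the guarantee for their scheme does not depend on whether the community memberships are known.

Much is now known about the number of vertices that can be matched. For Erd\H{o}s-R\'enyi graphs, the thresholds for almost exact and partial recovery were found in \cite{CKMP,WXY,GML,DD}. Du \cite{Du} expressed the optimal fraction of correct matches in sparse graphs through the balanced loads of \cite{Hajek,AS}, outside a countable set of parameters. Block models and inhomogeneous graphs were studied in \cite{RS,Vas}.

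These results do not settle the privacy question behind the problem. A user who cannot be identified, but who is known to be one of $\log n$ people, has very little anonymity. The relevant quantity is the size of the crowd in which each user is hidden \cite{Sweeney}, and existing converses only bound it from below. For instance, take a dense Erd\H{o}s-R\'enyi pair with mutual information $\gamma\log n/n$ per edge. The entropy count in \cite{SGE} gives each label an equivocation of at least $(1-\gamma/2-o(1))\log n$, which degenerates near the threshold $\gamma=2$. To our knowledge, the true exponent has not been determined for block models, or for sparse graphs in the regime of partial recovery.

In this work, we determine it for the model of \cite{SGE} with known memberships and mutual information $O(\log n/n)$ per edge, away from critical parameters. A certain core of vertices is matched. A vertex $u$ outside the core starts with exponent $1$. Its many weakly informative edges lower the exponent only if they lead to the core. A rare edge to $v$ that carries $w\log n$ nats lowers it by $(w-d)_+$, where $d$ is the exponent of $v$ in the absence of $u$. Thus information also leaks through vertices that cannot themselves be matched. In the dense example above, the exponent is $1$ for every $\gamma<2$.

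We also show that the insensitivity to side-information observed in \cite{SGE} does not extend to anonymity. There is a model in which a third of the users are asymptotically perfectly hidden within their community, until the memberships of the \emph{other} users are revealed. All our results are information-theoretic, and no efficient scheme is claimed.

Section \ref{sec:prelim} formulates the problem. Section \ref{sec:lik} estimates sums of likelihoods over labelings. Sections \ref{sec:ach} and \ref{sec:conv} give the achievability and converse results. Section \ref{sec:exp} evaluates the exponent and treats side-information. Section \ref{sec:concl} concludes. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}
We write $\log$ for the natural logarithm, $\log_n$ for the logarithm to base $n$, and $x_+=\max(x,0)$. The symbol $o_P(1)$ denotes a term tending to zero in probability, and w.h.p. means with probability tending to one.

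\subsection{Problem Formulation}
\begin{Definition}[\bf Correlated Pair with Side-information]\label{def:model}
Fix $c$ and an alphabet $\mathcal X$ of size $l$. The set $[n]$ is divided into known communities $\cC_1,\dots,\cC_c$ with $|\cC_a|/n\to\nu_a>0$. Let $P_{ab}=P_{ba}$ be distributions on $\mathcal X^2$, which may depend on $n$. The labeling $\pi$ is uniform among the permutations that preserve each community. Given $\pi$, the pairs $(A_e,B_{\pi e})$, indexed by unordered pairs $e$ of vertices, are independent. Their law is $P_{ab}$ when $e$ joins $\cC_a$ to $\cC_b$. The agent knows the $P_{ab}$ and observes $(A,B)$.
\end{Definition}

Let $Q_{ab}$ be the product of the marginals of $P_{ab}$, let $L_{ab}=P_{ab}/Q_{ab}$ (zero where $P_{ab}$ is zero), and let $I_{ab}$ be the mutual information of $P_{ab}$. Subscripts are omitted when they are clear. The following is assumed throughout.

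\begin{Assumption}\label{as}
For all $a,b$, we have $nI_{ab}/\log n\to\iota_{ab}<\infty$. For all $x,y\in\mathcal X$,
\begin{align*}
nP_{ab}(x,y)&\to\lambda_{ab}(x,y)\in[0,\infty],\\
\log_nL_{ab}(x,y)&\to w_{ab}(x,y)\in[-\infty,\infty].
\end{align*}
\end{Assumption}
Every sequence of models with $I_{ab}=O(\log n/n)$ satisfies this along a subsequence.

\begin{Definition}[\bf Anonymity Exponent]
The anonymity exponent of a vertex $u$ is
\[D(u)=-\log_nP(\pi(u)\mid A,B),\]
where the posterior is evaluated at the true label.
\end{Definition}

\begin{Remark}\label{rem:list}
The labels with posterior probability at least $n^{-\beta}$ form a list of size at most $n^\beta$, which contains $\pi(u)$ whenever $D(u)\le\beta$. Conversely, any list $\mathcal L(A,B)$ of size at most $n^\beta$ satisfies $P(\pi(u)\in\mathcal L,\,D(u)>\beta+\epsilon)\le n^{-\epsilon}$. So if $D(u)$ converges in law to $d$, the optimal success probability of lists of size $n^\beta$ tends to $P(d\le\beta)$ at every continuity point. Since $P(D(u)>1+x)\le n^{-x}$, we then also have $H(\pi(u)|A,B)/\log n\to\E d$.
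\end{Remark}

The next lemma is Markov's inequality, applied to a ratio whose mean is at most one.
\begin{Lemma}\label{lem:markov}
For discrete random variables $U,\cO$, any conditional distribution $\mathsf q$, and $x>0$,
\[P\big(\mathsf q(U|\cO)\ge xP(U|\cO)\big)\le1/x.\]
\end{Lemma}

\subsection{Information Weights and Cores}
\begin{Definition}[\bf Heavy Edges]
A symbol $(x,y)$ is heavy for $(a,b)$ if $\lambda_{ab}(x,y)>0$ and $w_{ab}(x,y)>0$. Put
\begin{align*}
\Lambda_{ab}&=\sum_{(x,y)\text{ heavy}}\lambda_{ab}(x,y)\,\mathrm{Dirac}_{w_{ab}(x,y)},\\
\gamma_{ab}&=\iota_{ab}-\int w\,\Lambda_{ab}(dw),\qquad \gamma_*=\max_{a,b}\gamma_{ab}.
\end{align*}
A pair $e=uv$ with $u\in\cC_a$ and $v\in\cC_b$ is a heavy edge if $(A_e,B_{\pi e})$ is heavy. In that case $w_{uv}=w_{ab}(A_e,B_{\pi e})$, and otherwise $w_{uv}=0$. Its total weight is $W_{uv}=w_{uv}+\gamma_{ab}/n$.
\end{Definition}

Neighbors, distances, balls and connectivity always refer to the graph of heavy edges.

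\begin{Lemma}\label{lem:weights}
Each $\Lambda_{ab}$ is a finite measure on $(0,1]$, and $\gamma_{ab}\ge0$. Let $\Delta_e=\log_nL(A_e,B_{\pi e})-W_e$. Then:
\\ i) $\max_{S\subset[n]}|\sum_{e\subset S}\Delta_e|=o_P(n)$.
\\ ii) $\sum_{v\in S}\Delta_{uv}=o_P(1)$, uniformly over deterministic $u$ and $S\not\ni u$.
\end{Lemma}

\begin{Definition}[\bf Core and Cost]
For a price $t>0$, let
\[F_t(S)=\sum_{e\subset S}W_e-t|S|,\qquad M_t=\max_SF_t(S).\]
The core $C_t$ is the smallest maximizer of $F_t$, and $C_t(V)$ is the smallest maximizer among the subsets of $V$. The cost of a set $E$ is
\[d_t(E)=M_t-\max_{S\supset E}F_t(S),\qquad d_t(u)=d_t(\{u\}).\]
The local cost $\delta_{t,k}(u)$ is zero for $u\in C_t$. Otherwise it is the minimum of $F_t(C_t)-F_t(C_t\cup T)$ over connected sets $T\ni u$ disjoint from $C_t$ with $|T|\le k$, where $\min\emptyset=\infty$.
\end{Definition}

Since the weights are nonnegative, for $t'\le t$ we have
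\begin{multline}\label{eq:super}
F_t(S)+F_{t'}(S')+(t-t')|S\setminus S'|\\
\le F_t(S\cap S')+F_{t'}(S\cup S').
\end{multline}
Hence smallest maximizers exist, $C_t$ decreases with $t$, and $d_t$ increases with $t$. Maximizing $F_t$ is a minimum-cut problem. For unweighted graphs, $C_t$ is a level set of the balanced load \cite{Hajek,AS,Du}, and $d_t$ has the form of Hrushovski's dimension function \cite{Hru}.

\begin{Lemma}\label{lem:det}
i) If $F_t(S)\ge M_t-x$ and $0<\eta<t$, then $|C_{t+\eta}\setminus S|$ and $|S\setminus C_{t-\eta}|$ are at most $x/\eta$.
\\ ii) If $V'\subset V$, then $C_t(V')\subset C_t(V)$, with equality when $C_t(V)\subset V'$.
\\ iii) If $0<t'<t$ and $k\ge t/(t-t')$ is an integer, then
\[d_{t'}(u)\le\delta_{t',k}(u)\le d_t(u)+\gamma_*k^2/n.\]
iv) If, in addition, the vertices of $E$ are at pairwise distance more than $2k$, then
\[\sum_{u\in E}d_{t'}(u)-\frac{\gamma_*k^2|E|^2}{n}\le d_t(E)\le\sum_{u\in E}d_t(u).\]
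\end{Lemma}

\section{Likelihoods of Permuted Graphs}\label{sec:lik}
For $Y\subset[n]$, let
\[Z(Y)=\sum_\sigma\prod_{e\subset Y}L(A_e,B_{\sigma e}),\]
where $\sigma$ ranges over the community-preserving injections of $Y$ into $[n]$. The summands are proportional to the posterior of $\pi|_Y$ given $B$ and the induced graph $A_Y$. Let $Z(Y;S)$ be the part of the sum in which $\sigma$ agrees with $\pi$ exactly on $S$.

\begin{Theorem}\label{th:Z}
There is a sequence $\xi_n\to0$ such that w.h.p., for all $S\subset Y\subset[n]$,
\begin{align*}
\log_nZ(Y;S)&\le|Y|+F_1(S)+\xi_nn,\\
\log_nZ(Y)&\ge|Y|+F_1(S)-\xi_nn.
\end{align*}
\end{Theorem}

\begin{Remark}
For sparse Erd\H{o}s-R\'enyi graphs and $Y=[n]$, the lower bound is in \cite[Section 1.2]{Du}, where its tightness serves as a heuristic. Our upper bound uses the edge-orbit decomposition found in \cite{WXY} and a sharpened form of the geometric-mean argument of \cite{SGE}. Theorem \ref{th:Z} is only a tool here. Its error is $o(n\log n)$ nats, whereas the exponent of one vertex requires a precision of $o(\log n)$ nats.
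\end{Remark}

\section{Narrowing Down a Vertex}\label{sec:ach}
The scheme is the posterior list of Remark \ref{rem:list}. From here on, $u$ is a deterministic vertex of a fixed community $\cC_a$.

\begin{Theorem}\label{th:ach}
Under Assumption \ref{as}, with side-information, for every $\eta>0$,
\[D(u)\le d_{1+\eta}(u)+o_P(1).\]
\end{Theorem}

The proof does not count false candidates. It withholds $o(n)$ vertices of the first graph, including $u$, and compares two predictions of the edges at $u$. Theorem \ref{th:Z} shows that, if $u$ is outside the core, these edges are almost unpredictable without $\pi(u)$. With $\pi(u)$, they can be predicted from the posteriors of the other vertices. Bayes' rule turns the gap into a lower bound on the posterior of $\pi(u)$.

\section{Converse Results}\label{sec:conv}
\begin{Theorem}\label{th:conv}
Under Assumption \ref{as}, with side-information, for every $\eta\in(0,1)$,
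\[D(u)\ge d_{1-\eta}(u)-o_P(1).\]
\end{Theorem}

If many vertices had shorter lists, the agent could guess the labels of a well-separated set of them with a probability that Theorem \ref{th:Z} rules out. By Remark \ref{rem:list}, the bound applies to every list-valued scheme, including those that do not use the memberships.

\section{The Anonymity Exponent}\label{sec:exp}
\subsection{Anonymity in Presence of Side-information}
\begin{Definition}[\bf Regular Price]
A price $t$ is regular if
\[\frac1n\E\Big[|C_{t-\eta}\setminus C_{t+\eta}|+\sum_v\big(d_{t+\eta}(v)-d_{t-\eta}(v)\big)\Big]\]
tends to zero when we take $\limsup_{n\to\infty}$ and then let $\eta\downarrow0$. The model is critical if $t=1$ is not regular.
\end{Definition}

Consider the following equations for the laws of random variables $h_1,\dots,h_c$:
\begin{equation}\label{eq:rde}
\begin{gathered}
h_a\stackrel{\rm law}{=}\sum_b\nu_b\gamma_{ab}m_b+\sum_i\big(w_i-d^{(i)}\big)_+,\\
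d_a=(t-h_a)_+,\qquad m_a=P(h_a>t).
\end{gathered}
\end{equation}
Here $(b_i,w_i)$ is a Poisson process of intensity $\nu_b\Lambda_{ab}(dw)$, and, given this process, the $d^{(i)}$ are independent copies of $d_{b_i}$. The value of a solution is
\begin{multline}\label{eq:val}
\frac12\sum_{a,b}\nu_a\nu_b\int w\,P(d_a+d'_b<w)\,\Lambda_{ab}(dw)\\
+\frac12\sum_{a,b}\nu_a\nu_b\gamma_{ab}m_am_b-t\sum_a\nu_am_a,
\end{multline}
where $d'_b$ is a copy of $d_b$ independent of $d_a$.

\begin{Theorem}\label{th:law}
Under Assumption \ref{as}, all but countably many prices are regular. At a regular price $t$, equations \eqref{eq:rde} have a solution of maximal value in which every $d_a$ is stochastically at least as large as in any other solution of maximal value. For this solution, $d_t(u)$ converges in law to $d_a$.

In particular, if the model is not critical, then with side-information $D(u)=d_1(u)+o_P(1)$, and $D(u)$ converges in law to the variable $d_a$ at $t=1$.
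\end{Theorem}

\begin{Remark}
For $c=1$, $\gamma=0$ and a single heavy weight, \eqref{eq:rde} and \eqref{eq:val} are a reparametrization of the densest-subgraph recursion and functional of Anantharam and Salez \cite{AS}. In \cite{Du}, the mass $m_1$ is the recoverable fraction. Theorem \ref{th:law} gives an operational meaning to the rest of the distribution.
\end{Remark}

The first corollary applies, for example, when all nonzero marginal probabilities are $n^{-o(1)}$.

\begin{Corollary}\label{cor:dense}
Suppose that Assumption \ref{as} holds with no heavy symbols, and that
\[\frac12\sum_{a,b\in\mathcal T}\nu_a\nu_b\gamma_{ab}-\sum_{a\in\mathcal T}\nu_a\]
has a unique maximizer $\mathcal T\subset[c]$. Then, with side-information,
\[D(u)=\Big(1-\sum_{b\in\mathcal T}\nu_b\gamma_{ab}\Big)_++o_P(1).\]
For $c=1$, the limit is $1$ if $\gamma_{11}<2$ and $0$ if $\gamma_{11}>2$.
\end{Corollary}

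For $\lambda>1$, let $\varrho(\lambda)\ge1$ be the limit in probability of the largest ratio of edges to vertices among subgraphs of $G(n,\lambda/n)$ \cite{AS,DD}. In the next model, the threshold for partial recovery is $\alpha\varrho(\lambda)=1$ \cite{DD}.

\begin{Corollary}\label{cor:sparse}
Let the two graphs be independent subsamples, at rate $s$, of one $G(n,p)$, where $p=n^{-\alpha+o(1)}$, $0<\alpha\le1$ and $nps^2=\lambda>1$.
\\ i) If $\alpha\varrho(\lambda)<1$, then $D(u)=1+o_P(1)$.
\\ ii) For each $\lambda$ and all but countably many $\alpha$ with $\alpha\varrho(\lambda)>1$, $D(u)$ converges in law to a solution of
\[d\stackrel{\rm law}{=}\Big(1-\sum_{i=1}^{{\rm Poisson}(\lambda)}\big(\alpha-d^{(i)}\big)_+\Big)_+.\]
This law has an atom at $0$ and at every point $k-j\alpha\in[0,1]$ with integers $k\ge1$, $j\ge0$. For irrational $\alpha$, these atoms are dense in $[0,1]$.
\end{Corollary}

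\subsection{Anonymity in Absence of Side-information}
Without side-information, the partition is uniform among those with the prescribed sizes, $\pi$ is uniform among all permutations, and only $(A,B)$ is observed.

Fix $g\in(0,1)$. Take three communities $\cC_+,\cC_-,\cC_0$ of size $n/3$ and marks in $\{-1,1\}$. Inside $\cC_0$, all marks equal $1$. All other marks have uniform marginals. Their correlation is $\sqrt{7\log n/n}$ inside $\cC_+\cup\cC_-$, and $\pm\sqrt{3g\log n/n}$ between $\cC_0$ and $\cC_\pm$.

\begin{Theorem}\label{th:side}
In this model, $\cC_+\cup\cC_-$ can be matched exactly w.h.p., with or without side-information. For $u\in\cC_0$:
\\ i) With side-information, $D(u)=1-g+o_P(1)$.
\\ ii) Without side-information, the posterior of $\pi(u)$ is within $o_P(1)$ in total variation of the uniform distribution on $\pi(\cC_0)$.
\end{Theorem}

So one bit about each user who is already identified reduces the crowd hiding a typical remaining user from $n/3$ to $n^{1-g+o(1)}$.

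\section{Conclusion}\label{sec:concl}
We have determined the optimal list-size exponent of an individual vertex in non-critical models with known memberships and mutual information $O(\log n/n)$ per edge. We have also shown that hiding the memberships can change this exponent from nearly $0$ to $1$. Two questions remain open. In critical models, the bounds of Theorems \ref{th:ach} and \ref{th:conv} need not meet. Without side-information, we have a general converse and the example of Theorem \ref{th:side}, but no general formula.

\appendix
The quantities studied below are functions of the aligned pairs $(A_e,B_{\pi e})$. We therefore take $\pi$ to be the identity when evaluating them.

We use the standard local convergence of sparse inhomogeneous random graphs \cite{BJR}. Balls around finitely many fixed vertices, with their communities and weights, converge to balls in independent multitype Poisson trees. A vertex of type $a$ has children with intensity $\nu_b\Lambda_{ab}(dw)$. The empirical frequencies of balls converge in probability.

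\subsection{Proof of Lemma \ref{lem:weights}}
Fix $(a,b)$ and let $\phi(x)=x\log x-x+1\ge0$, so that $I=\sum_{x,y}Q\phi(L)$. For a heavy symbol, $L\le1/P$ gives $w\le1$, and $Q\phi(L)=(w+o(1))P\log n$. Hence the sum of $\lambda w$ over heavy symbols is at most $\iota$. This proves the first assertion.

Call a symbol light if $w=0$. Every symbol that is neither light nor heavy satisfies $nP|\log_nL|\to0$. Indeed, if $w>0$ and $\lambda=0$, this quantity is at most $nP\log_n(1/P)\to0$. If $w<0$, then $L\to0$ and $\phi(L)\to1$. So $Q=O(\log n/n)$, and the quantity is $O(L|\log L|)\to0$. These symbols, together with the differences between actual and limiting heavy weights, contribute $o(1/n)$ to $\Delta_e$ in expected absolute value.

The light part of $\log_nL$ therefore has mean $(\gamma+o(1))/n$, and it is bounded by $o(1)$. Its second moment is $o(1/n)$, because $x\log^2x\le C(1+|\log x|)\phi(x)$ for an absolute constant $C$. Chebyshev's inequality gives ii). By Bernstein's inequality, the light sum inside a given $S$ deviates from its mean by $\epsilon n$ with probability $e^{-\omega(n)}$. A union bound over $S$ gives i).

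\subsection{Proof of Lemma \ref{lem:det}}
For i), apply \eqref{eq:super} to $(C_{t+\eta},S)$ at prices $(t+\eta,t)$, and to $(S,C_{t-\eta})$ at prices $(t,t-\eta)$. For ii), \eqref{eq:super} shows that $C_t(V')\cap C_t(V)$ is a maximizer within $V'$, and minimality gives both claims. The upper bound in iv) follows from $F_t(S\cup S')\ge F_t(S)+F_t(S')-M_t$. The first bound in iii) is immediate.

For the other two bounds, let $S\supset E$ attain $d_t(E)$. Put $C=C_{t'}$, $T=S\setminus C$, and $\kappa(U)=F_{t'}(C)-F_{t'}(C\cup U)\ge0$. By \eqref{eq:super},
\[d_t(E)\ge\kappa(T)+(t-t')|T|.\]
Since $d_t(E)\le t|E|$, we get $|T|\le k|E|$. Let $T_i$ be the connected components of $T$. Pairs joining different components have weight at most $\gamma_*/n$, so
\[d_t(E)\ge\sum_i\big[\kappa(T_i)+(t-t')|T_i|\big]-\gamma_*k^2|E|^2/n.\]
Taking $E=\{u\}$ proves iii).

For iv), vertices of $E\cap C$ have $d_{t'}=0$. A component containing exactly one $u\in E$ has $\kappa(T_i)\ge d_{t'}(u)$. A component containing $j\ge2$ vertices of $E$ has at least $k$ vertices in each of $j$ disjoint balls of radius $k$. Its term is then at least $jt$, which exceeds the sum of their costs $d_{t'}$.

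\subsection{Proof of Theorem \ref{th:Z}}
Let $\ell(S)=\sum_{e\subset S}\log L(A_e,B_{\pi e})$. By Lemma \ref{lem:weights}, it suffices to prove both bounds with $\ell(S)/\log n-|S|$ in place of $F_1(S)$.

\emph{Lower bound.} Since $j!\ge n^je^{-n}$, the number $N$ of extensions of $\pi|_S$ to $Y$ is at least $n^{|Y|-|S|}e^{-cn}$. Let $U$ be the marks of $A_Y$ that are not in $A_S$. These extensions contribute
\[Ne^{\ell(S)}\,P(U\mid A_S,B,\pi|_S)/P(U)\]
to $Z(Y)$. By Lemma \ref{lem:markov}, the last ratio exceeds $e^{-2n}$ except with probability $e^{-2n}$. There are $3^n$ pairs $(S,Y)$, so a union bound applies.

\emph{Upper bound.} Let $K=\lceil\log n\rceil$ and $\theta_k=1-1/k$. Given $\sigma$, the level of $v\in Y$ is $\min(k,K)$ if $v$ lies on a cycle of length $k$, and $K$ if it lies on no cycle. The level of a pair is the larger level of its endpoints. The vertices of level $1$ form $S$.

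The map $e\mapsto\sigma e$ splits the pairs of level at least $2$ into paths and cycles. The level is constant on each, and different ones involve independent marks. Write $L_e=L(A_e,B_{\sigma e})$.

On a path, $\E\prod L_e=1$. To see this, note that the $A$-mark of the first pair is independent of all other marks in the product, so its factor averages to one, and repeat. On a cycle of length $m\ge2$, deleting one factor leaves a path. H\"older's inequality gives
\[\E\prod_eL_e^{1-1/m}=\E\prod_f\Big(\prod_{e\ne f}L_e\Big)^{1/m}\le1.\]
By Jensen's inequality, $\E\prod L_e^{\theta_k}\le1$ for every path of level $k$, and for every cycle of level $k$ and length $m\ge k$.

A cycle with $m<k$ must consist of the antipodal pairs of an even cycle of $\sigma$. There are at most $n/2$ of these. For each, $\E\prod L_e$ is the trace of a power of an $l\times l$ stochastic matrix. So it is at most $l$, and $\E\prod L_e^{\theta_k}\le l$ as well.

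Now fix $Y$ and the levels of its vertices, with $n_k$ vertices of level $k$. For $2\le k,j\le K$, put
\[x_k=\sum_{e\text{ of level }k}\log L_e-n_k\log n,\qquad y_j=\sum_{k=2}^j\theta_kx_k.\]
The variable $y_j$ depends only on the restriction of $\sigma$ to levels at most $j$. For $k<K$, there are at most $n^{\theta_kn_k}$ choices on level $k$, since each cycle can be started at the least unused vertex. On level $K$ there are at most $n^{n_K}\le e^nn^{\theta_Kn_K}$ choices. Summing over these restrictions gives $\E\sum e^{y_j}\le(el)^n$.

There are at most $K(K+1)^n$ choices of $Y$, the levels and $j$. By Markov's inequality, w.h.p. all the sums $\sum e^{y_j}$ are at most $e^\Gamma$, where $\Gamma=O(n\log\log n)$. In particular, every $y_j\le\Gamma$. For $\sigma$ of nonzero likelihood, summation by parts and $1/\theta_2=2$ give
\[\sum_{k=2}^Kx_k=\frac{y_K}{\theta_K}+\sum_{k=2}^{K-1}\Big(\frac1{\theta_k}-\frac1{\theta_{k+1}}\Big)y_k\le y_K+\Gamma.\]
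Summing over $\sigma$ and over the levels yields
\[Z(Y;S)\le K^ne^{2\Gamma}e^{\ell(S)}n^{|Y|-|S|},\]
as required. From now on we take $\xi_n\ge(\log n)^{-1/2}$, so that $n^{\xi_nn}$ dominates every factor $e^{O(n)}$.

\subsection{Proof of Theorem \ref{th:ach}}
It suffices to prove the claim along a further subsequence of any subsequence. We may thus assume that $\E|C_{1+1/j}|/n$ converges for each integer $j\ge1$. The limits increase with $j$. Choosing $t_n>1$ that tends to $1$ slowly enough, we obtain
\begin{equation}\label{eq:tn}
\lim_{\eta\downarrow0}\limsup_n\E|C_{t_n}\setminus C_{1+\eta}|/n=0.
\end{equation}

A \emph{view} is a sequence of deterministic sets $Y\subset V\subset[n]$ with $n-|V|=O(1)$ and $n-|Y|=o(n)$. In this view the agent sees $A_Y$ and the graph induced by $B$ on $\pi(V)$. This is the model on the vertex set $V$ with part of $A$ withheld, so Theorem \ref{th:Z} applies to it. Let $q_{V,Y}(v,v')$ be the posterior probability that $\pi(v)=v'$, and let $D_{V,Y}(v)=-\log_nq_{V,Y}(v,\pi(v))$. Write $C(V)=C_{t_n}(V)$, and let $\delta^V_k$ be the local cost at price $t_n$ computed within $V$.

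We prove by induction on $k$ that, for every view and every deterministic $u\in Y$,
\begin{equation}\label{eq:ind}
D_{V,Y}(u)\le\delta_k^V(u)+o_P(1).
\end{equation}
The theorem then follows from Lemma \ref{lem:det} iii), with $V=Y=[n]$, $t'=t_n$, $t=1+\eta$ and $k=\lceil2t/\eta\rceil$.

\emph{Step 1: the core.} The total weight of the pairs not contained in $Y$ is $o_P(n)$. By Theorem \ref{th:Z}, a sample from the posterior therefore agrees with $\pi$ on a set $S$ with $F_1(S)\ge M_1-o_P(n)$. Lemma \ref{lem:det} i), ii) and \eqref{eq:tn} give
\begin{equation}\label{eq:core}
\E\sum_{v\in C(V)\cap Y}\big(1-q_{V,Y}(v,\pi(v))\big)=o(n).
\end{equation}
The vertices of $Y\cap\cC_a$ are exchangeable, so this proves \eqref{eq:ind} for $k=0$.

For the inductive step, choose a deterministic $X\subset Y\cap\cC_a$ containing $u$, with $|X|=\lceil n\sqrt{\xi_n+t_n-1}\rceil$. Put $Y'=Y\setminus X$ and $V'=V\setminus\{u\}$. Let $\cO$ be the observation in the view $(V,Y')$. For $v\in X$, let $R_v=(A_{vx})_{x\in Y'}$.

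\emph{Step 2: predicting $R_u$ without the label.} Put
\[G(v)=\log_n\big[P(R_v|\cO)/P(R_v)\big].\]
For $U\subset X$, predict the marks of $A_{Y'\cup U}$ outside $A_{Y'}$ by $P(A_U)\prod_{v\in U}P(R_v|\cO)$. Lemma \ref{lem:markov} with $x=e^n$ and a union bound show that w.h.p., for all $U\subset X$,
\[\sum_{v\in U}G(v)\le\log_n\frac{Z(Y'\cup U)}{Z(Y')}-|U|+O\Big(\frac n{\log n}\Big).\]
Here we used that $P(A_{Y'}|B)/P(A_{Y'})$ equals $Z(Y')$ divided by the number of injections, which is $n^{|Y'|}e^{-O(n)}$, and likewise for $Y'\cup U$.

Suppose $U\cap C(V)=\emptyset$. By Lemma \ref{lem:det} ii), $F_{t_n}$ has the same maximum over subsets of $Y'\cup U$ as over subsets of $Y'$. By Theorem \ref{th:Z}, the right side is then at most $(t_n-1+3\xi_n)n=o(|X|)$. Take $U=\{v\in X\setminus C(V):G(v)>\epsilon\}$. Exchangeability within $X$ gives
\begin{equation}\label{eq:G}
P\big(u\notin C(V),\ G(u)>\epsilon\big)\to0\quad\text{for all }\epsilon>0.
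\end{equation}

\emph{Step 3: predicting $R_u$ with the label.} Let $q=q_{V',Y'}$, $D'=D_{V',Y'}$, and
\[h=\frac1n\sum_b\gamma_{ab}|C(V')\cap\cC_b|+\sum_{v\in Y'}(w_{uv}-D'(v))_+.\]
We claim that
\begin{equation}\label{eq:pred}
\log_n\big[P(R_u|\cO,\pi(u))/P(R_u)\big]\ge h-o_P(1).
\end{equation}
The matrix $q$ is computable from $(\cO,\pi(u))$, and its column sums are at most one. In aligned coordinates it is independent of all marks at $u$.

Call $v\in Y'$ confident if $q(v,\sigma(v))>1-\zeta_n$ for some label $\sigma(v)$. By \eqref{eq:core}, we can let $\zeta_n\to0$ so slowly that all but $o_P(n)$ vertices of $C(V')$ are confident and have $\sigma(v)=\pi(v)$. The expected number of confident vertices with $\sigma(v)\ne\pi(v)$ is at most $\zeta_nn$. The map $\sigma$ is injective.

Fix $\theta\in(0,1)$, and write $L_\theta=\theta+(1-\theta)L$ and $u'=\pi(u)$. Let $p_v$ be the marginal law of $A_{uv}$. We predict $R_u$ by a product $\prod_v\mathsf q_v$. For confident $v$, set
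\[\mathsf q_v(x)=p_v(x)L_\theta(x,B_{u'\sigma(v)}).\]
For the other $v$, set $\mathsf q_v(x)=p_v(x)(1+f_v(x))/(1+r_v)$, where
\[f_v(x)=\sum_{v':\,(x,B_{u'v'})\text{ heavy}}q(v,v')L(x,B_{u'v'})\]
and $r_v=\sum_xp_v(x)f_v(x)$. We bound $\sum_v\log_n(\mathsf q_v/p_v)(A_{uv})$ in three parts.

First, consider the confident vertices with the correct label. Since $\log L_\theta\ge(1-\theta)\log L$, Lemma \ref{lem:weights} ii) shows that they contribute at least $(1-\theta)\sum W_{uv}-o_P(1)$, with the sum taken over these vertices.

Second, consider the confident vertices with a wrong label. There are $o_P(n)$ of them, so w.h.p. none is a neighbor of $u$. For each, the two arguments of $L_\theta$ have joint law $Q$. Both $\log^2L_\theta$ and $L_\theta-1-\log L_\theta$ lie between $0$ and a multiple of $\phi(L)$ depending only on $\theta$. Also $\E_QL_\theta=1$. Hence $\log L_\theta$ has mean and variance $O(\log n/n)$. Each term shares an aligned pair with at most two others. By Chebyshev's inequality, their total contribution in base $n$ is $o_P(1)$.

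Third, consider the vertices that are not confident. The bound on the column sums gives
\[\sum_vr_v\le\sum_{v'}P(uv'\text{ is heavy}\mid B_{uv'})\]
in aligned coordinates. The right side has mean $O(1)$, so the denominators cost $o_P(1)$. Every numerator $1+f_v$ is at least one. If $v$ is a neighbor of $u$, it is also at least $q(v,\pi(v))n^{w_{uv}-o(1)}$, so $v$ contributes at least $(w_{uv}-D'(v))_+-o(1)$.

The total is at least $(1-\theta)h-o_P(1)$. Since $h$ is bounded in probability and $\theta$ is arbitrary, Lemma \ref{lem:markov} proves \eqref{eq:pred}.

\emph{Step 4: Bayes' rule.} We have
\[P(\pi(u)|\cO,R_u)=P(\pi(u)|\cO)\,\frac{P(R_u|\cO,\pi(u))}{P(R_u|\cO)}.\]
By Lemma \ref{lem:markov}, the first factor is at least $n^{-1-o_P(1)}$. The view $(V,Y)$ contains $(\cO,R_u)$, so by the same lemma $q_{V,Y}(u,\pi(u))$ is at least $n^{-o_P(1)}$ times the left side. With \eqref{eq:G} and \eqref{eq:pred}, this gives
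\[D_{V,Y}(u)\le1-h+o_P(1)\quad\text{on }\{u\notin C(V)\}.\]

By induction, the set of $v\in Y'$ with $D'(v)>\delta^{V'}_{k-1}(v)+\epsilon$ has expected size $o(n)$. It is independent of the marks at $u$. So w.h.p. $u$ has no neighbor in this set, and none outside $Y'$. Also, w.h.p. the ball of radius $k$ around $u$ is a tree.

If $u\notin C(V)$, then $C(V')=C(V)$. Let $T$ attain $\delta_k^V(u)$. Removing $u$ splits $T$ into subtrees of at most $k-1$ vertices, one for each neighbor $v\in T$ of $u$. Therefore
\begin{align*}
\delta_k^V(u)\ge{}&t_n-\sum_{v\in C(V)}W_{uv}\\
&-\sum_{v\in T,\,v\sim u}\big(w_{uv}-\delta_{k-1}^{V'}(v)\big)-O(1/n)\\
\ge{}&1-h-o_P(1).
\end{align*}
The case $u\in C(V)$ is Step 1. This proves \eqref{eq:ind}.

\subsection{Proof of Theorem \ref{th:conv}}
For each $E\subset[n]$, apply Lemma \ref{lem:markov} with $x=e^n$ to $\pi|_E$ and the product of its posterior marginals. The true posterior of $\pi|_E$ is $\sum_{S\supset E}Z([n];S)/Z([n])$. By Theorem \ref{th:Z} and a union bound, w.h.p.
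\begin{equation}\label{eq:sum}
\sum_{v\in E}D(v)\ge d_1(E)-3\xi_nn\quad\text{for all }E.
\end{equation}

Fix $\epsilon>0$ and $k=\lceil1/\eta\rceil$. There is a constant $M$ such that w.h.p. all but $\epsilon n/2$ vertices have at most $M$ vertices within distance $2k$. Suppose that $\epsilon n$ vertices satisfy $D(v)<d_{1-\eta}(v)-\epsilon$. Choose a constant $\beta>0$ with $\beta\le\epsilon/(2M)$ and $\gamma_*k^2\beta\le\epsilon/2$. Greedily select a set $E$ of $\lfloor\beta n\rfloor$ of these vertices at pairwise distance more than $2k$. Lemma \ref{lem:det} iv) gives
\[d_1(E)\ge\sum_{v\in E}d_{1-\eta}(v)-\frac\epsilon2|E|\ge\sum_{v\in E}D(v)+\frac\epsilon2|E|.\]
This contradicts \eqref{eq:sum} for large $n$. So w.h.p. fewer than $\epsilon n$ vertices violate the bound by $\epsilon$. Since $\epsilon$ is arbitrary, exchangeability within $\cC_a$ completes the proof.

\subsection{Proof of Theorem \ref{th:law}}
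Call a vertex statistic \emph{local} if it can be approximated in probability, as accurately as desired for large $n$, by a function of a ball of bounded radius. The function may depend only on $(\nu,\gamma,\Lambda)$ and $t$. A local statistic has a limit on the Poisson tree. Its values at distinct fixed vertices are asymptotically independent, and its limit is the same in the model with one vertex removed.

\emph{Step 1: the core is local.} For $x\in[0,1]^n$, define the concave extension
\begin{align*}
\widehat F_t(x)&=\sum_{v<v'}W_{vv'}\min(x_v,x_{v'})-t\sum_vx_v\\
&=\int_0^1F_t(\{v:x_v>s\})\,ds.
\end{align*}
Its maximum is $M_t$. Replace $\min(x,y)$ by the smooth concave function $\frac12(x+y-\sqrt{(x-y)^2+1/J})$. Run $J$ steps of projected gradient ascent from $0$, with step size $J^{-1/2}$. The cube has squared diameter $n$, and w.h.p. all gradients have squared norm $O(n)$. The standard bound for this method \cite[Section 3.1]{Bubeck} shows that the average iterate $x^J$ satisfies $\widehat F_t(x^J)\ge M_t-O(n/\sqrt J)$.

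By induction, every iterate is local. Indeed, a gradient coordinate is a sum over neighbors plus an empirical average of a Lipschitz function, and that average has a deterministic limit. Thus $\widehat F_t(x^J)/n$ converges in probability. Letting $J\to\infty$ shows that $M_t/n$ converges in probability to a deterministic convex function $\Psi(t)$.

The number $-|C_t|$ is a subgradient of $t\mapsto M_t$. Hence $|C_{t-\eta}\setminus C_{t+\eta}|/n$ vanishes, as $n\to\infty$ and then $\eta\downarrow0$, exactly when $\Psi$ is differentiable at $t$. At such a price, Lemma \ref{lem:det} i), applied to level sets, gives the following stability property. If $(M_t-\widehat F_t(x))/n$ is small, then so is $\|x-\mathbf 1_{C_t}\|_1/n$. Taking $x=x^J$ shows that membership in $C_t$ is local. Denote its limit on the tree by $\mathsf C_t$.

\emph{Step 2: regular prices.} At a differentiability point, $\delta_{t,k}$ is local as well. Let $\delta_t$ be the decreasing limit, as $k\to\infty$, of its value at the root of the tree. For differentiability points $t'<t$ and large $k$, Lemma \ref{lem:det} iii) gives
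\[\delta_{t',k}(u)-o(1)\le d_t(u)\le\delta_{t,k}(u).\]
So $\E\delta_t$ is monotone on the differentiability points. A price is regular exactly when it is one of these points and $\E\delta_t$ is continuous there. This excludes countably many prices, and the excluded set depends only on $(\nu,\gamma,\Lambda)$. At a regular price, $d_t$ is local with limit $\delta_t$. By Lemma \ref{lem:det} iv), for every fixed finite set $U$,
\begin{equation}\label{eq:add}
d_t(U)=\sum_{v\in U}d_t(v)+o_P(1).
\end{equation}

\emph{Step 3: the limit is a solution of value $\Psi(t)$.} Let $t$ be regular, let $m_b$ be the limiting fraction of $\cC_b$ in $C_t$, and put
\[h(u)=\max_{S\not\ni u}\Big[F_t(S)+\sum_{v\in S}W_{uv}\Big]-\max_{S\not\ni u}F_t(S).\]
Then $d_t(u)=(t-h(u))_+$, and $u\in C_t$ if and only if $h(u)>t$. Only sets whose loss in $F_t$ is bounded in probability matter in the first maximum. By stability, they differ from $C_t$ in $o_P(n)$ vertices. Writing $d_t'$ for costs in the model without $u$, we get
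\[h(u)=\sum_b\nu_b\gamma_{ab}m_b+\max_U\Big[\sum_{v\in U}w_{uv}-d'_t(U)\Big]+o_P(1),\]
where $U$ ranges over sets of neighbors of $u$. These neighbors are independent of the model without $u$. By \eqref{eq:add} and locality, $h(u)$ converges in law to a variable $h_a$ given by the first line of \eqref{eq:rde}.

If $|h(u)-t|<\eta$, there are sets with and without $u$ that lose less than $\eta$. Lemma \ref{lem:det} i) then gives $u\in C_{t-\eta}\setminus C_{t+\eta}$. By regularity, $P(h_a=t)=0$. Hence $m_a=P(h_a>t)$, and \eqref{eq:rde} holds.

A heavy edge $vv'$ of weight $w$ lies in $C_t$ exactly when $w$ exceeds the cost of $\{v,v'\}$ computed with $w_{vv'}$ set to zero. By \eqref{eq:add}, this cost converges in law to $d_a+d_b'$. The tie $d_a+d'_b=w$ has probability zero. Otherwise, say with $d_a>0$, the variable $h_a+(w-d'_b)_+$ would have an atom at $t$. Its law is obtained by adding one point to the Poisson process, so it is absolutely continuous with respect to that of $h_a$, a contradiction. Computing $\lim\E F_t(C_t)/n$ now shows that \eqref{eq:val} equals $\Psi(t)$.

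\emph{Step 4: no solution has a larger value.} Take any solution of \eqref{eq:rde}. By Kolmogorov's extension theorem, the tree carries fields $h_{v\to x}$ from children to parents that obey the recursion and have the laws of the solution. Define the fields in the other direction by the same recursion, summing over the neighbors of $v$ other than $x$. Define $h(v)$ by summing over all neighbors. Put $d_{v\to x}=(t-h_{v\to x})_+$. For an edge of weight $w$, we have $h(v)=h_{v\to x}+(w-d_{x\to v})_+$. Hence
\begin{equation}\label{eq:edge}
d_{v\to x}+d_{x\to v}<w\ \Longrightarrow\ h(v)>t,
\end{equation}
and the converse holds if $d_{v\to x}>0$.

Let $f_r(v)$ be the probability that $h(v)>t$, given the ball of radius $r$ around $v$. Once this ball contains the root, $f_r(v)$ is computed by placing independent fields on its boundary. Use the same function of the ball to define $x_v$ in the finite graph.

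The tree seen from a typical heavy edge consists of two independent trees joined by that edge. By \eqref{eq:edge} and martingale convergence, the limit of $f_r$ at each endpoint is at least the conditional probability of $\{d_a+d'_b<w\}$ given the whole tree. For the terms $\gamma_{ab}/n$, use $\min(x_v,x_{v'})\ge x_vx_{v'}$. It follows that the limit of $\widehat F_t(x)/n$, as $n\to\infty$ and then $r\to\infty$, is at least \eqref{eq:val}. So the value is at most $\Psi(t)$.

\emph{Step 5: selection.} Suppose that the value equals $\Psi(t)$. By stability, $f_r$ converges to $\mathbf 1_{\mathsf C_t}$ at the root. By unimodularity, it does so at every vertex \cite[Lemma 2.3]{AL}. Thus $\{v:h(v)>t\}=\mathsf C_t$ almost surely, and the $m_b$ are those of Step 3.

If $v\in\mathsf C_t$ has a neighbor $x\notin\mathsf C_t$, then \eqref{eq:edge} and its converse force $d_{v\to x}=0$. Now let $T$ be a finite subtree that contains the root $o$ and avoids $\mathsf C_t$. Apply the recursion from the leaves of $T$ upward, keeping only the children in $T\cup\mathsf C_t$. This shows that $t-h(o)$ is at most the cost of adding $T$ to $\mathsf C_t$. Hence $(t-h(o))_+\le\delta_t$, which is the stated domination.

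The last assertion of the theorem follows from Theorems \ref{th:ach} and \ref{th:conv} and the regularity of $t=1$.

\subsection{Proofs of Corollaries \ref{cor:dense} and \ref{cor:sparse}}
\emph{Corollary \ref{cor:dense}.} Without heavy edges, $F_t$ is invariant under permutations within communities. Its smallest maximizer is therefore a union of communities. For $t$ near $1$ and large $n$, it is the union indexed by $\mathcal T$. Let $g_a=\sum_{b\in\mathcal T}\nu_b\gamma_{ab}$. If $a\in\mathcal T$, removing $u$ cannot increase $F_t$, so $g_a\ge t$. Connected sets are singletons, so in all cases $\delta_{t,k}(u)\to(t-g_a)_+$ for $k\ge1$. Apply Lemma \ref{lem:det} iii) and Theorems \ref{th:ach} and \ref{th:conv}.

\emph{Corollary \ref{cor:sparse}.} Here $P(1,1)=\lambda/n$ and $L(1,1)=1/p$. Since $\phi(L)\le(L-1)^2$, the other symbols contribute $O(ps^3+p^2s^4)=O(1/n)$ to $\sum Q\phi(L)$. So every subsequence has a further subsequence satisfying Assumption \ref{as}, always with $\gamma=0$ and $\Lambda=\lambda\,\mathrm{Dirac}_\alpha$.

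For i), take $\alpha\varrho(\lambda)<t'<t<1$. W.h.p. $C_{t'}$ is empty and the ball of any fixed radius around $u$ is a tree. A subtree $T$ costs $t'|T|-\alpha(|T|-1)\ge t'$. By Lemma \ref{lem:det} iii) and Theorem \ref{th:conv}, $D(u)\ge t'-o_P(1)$. Let $t'\uparrow1$, and recall that $D(u)\le1+o_P(1)$.

For ii), weight $\alpha$ at price $1$ is a rescaling of weight $1$ at price $1/\alpha$. So Theorem \ref{th:law} applies for all but countably many $\alpha$. A subgraph whose ratio of edges to vertices exceeds $1$ by a constant has linear size w.h.p., by the usual first moment bound. Thus $\alpha\varrho(\lambda)>1$ implies $\Psi(1)>0$. By \eqref{eq:val}, $P(d<\alpha)>0$, and a root with enough such children has $d=0$. So $0$ is an atom. A root without children gives an atom at $1$.

If $x\in[0,\alpha)$ is an atom and $j\ge1$, then one child of cost $x$ and $j-1$ children of cost $0$ give an atom at $(1+x-j\alpha)_+$. By induction, $(k-1)\bmod\alpha$ is an atom for every $k\ge1$. One more application gives every $k-j\alpha\in[0,1)$.

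\subsection{Proof of Theorem \ref{th:side}}
Row sums identify $\cC_0$ and $\pi(\cC_0)$ w.h.p. The rest is an Erd\H{o}s-R\'enyi pair on $n'=2n/3$ vertices. By \cite[Theorem 4]{WXY}, such a pair can be matched exactly if
\[n'(\sqrt{p_{00}p_{11}}-\sqrt{p_{01}p_{10}})^2\ge(1+\epsilon)\log n',\]
where $(p_{xy})$ is the joint law of an edge pair. Here the left side is $\frac76\log n$.

We have $\gamma=7/2$ inside $\cC_+\cup\cC_-$, $\gamma_{0\pm}=3g/2$ and $\gamma_{00}=0$. The unique maximizer in Corollary \ref{cor:dense} is $\{+,-\}$, which gives i).

For ii), we may reveal $\cC_0$ and the restriction of $\pi$ to its complement, since both are recoverable w.h.p. Let $m=n/3$ and $\rho^2=3g\log n/n$. The relevant data are two $m\times2m$ sign matrices $X,Y$. The unknowns are a uniform row permutation $\pi$ and a uniform balanced vector $s\in\{-1,1\}^{2m}$ of memberships. Let $Q$ be the uniform law of $(X,Y)$. By symmetry, it suffices to show that the law of $(X,Y)$ given $\pi(1)=1$ is within $o(1)$ of $Q$ in total variation. We use a truncated second moment argument in the manner of \cite{WXY2}.

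The likelihood ratio given $(\pi,s)$ is $\prod_iL_i$, where
\[L_i=\prod_v(1+\rho s_vX_{iv}Y_{\pi(i)v}).\]
Fix $g'\in(g,1)$ and $j_0=n/\log^2n$. Let $\mathcal G_{\pi,s}$ be the event that $\prod_{i\in J}L_i\le n^{g'|J|}$ for all sets $J$ of at least $j_0$ rows. Given $(\pi,s)$, the $L_i$ are independent with $\E L_i^\theta=n^{g\theta(1+\theta)+o(1)}$. Taking $\theta$ small shows that a given $J$ fails with probability at most $n^{-\kappa|J|}$, for some $\kappa>0$. Since $\binom mj\le(e\log^2n)^j$ for $j\ge j_0$, the event holds w.h.p.

Let $\widetilde L$ be the average of $\mathbf 1_{\mathcal G_{\pi,s}}\prod_iL_i$ over $(\pi,s)$ with $\pi(1)=1$. Then $\E_Q\widetilde L\to1$, and it remains to show $\E_Q\widetilde L^2\le1+o(1)$.

Take independent copies $(\pi,s)$ and $(\pi',s')$. Let $j$ be the number of fixed points of $\pi^{-1}\pi'$, and let $N$ be the number of its longer cycles. A given value of $j$ has probability at most $1/(j-1)!$. Under $Q$, the product of the two likelihood ratios factors over cycles. A cycle of length $k$ has expectation $\prod_v(1+(\rho^2s_vs'_v)^k)$. For $k\ge2$, this is at most $e^{b}$, where $b=2m\rho^4=O(\log^2n/n)$.

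If $j\ge j_0$, use $\mathcal G_{\pi,s}$ to bound the first likelihood ratio on the fixed rows. The second has mean one on those rows. These terms contribute at most
\[e^{bm}\sum_{j\ge j_0}n^{g'j}/(j-1)!\to0.\]

If $j<j_0$, drop the truncation. The fixed rows give at most $\exp(j\rho^2\langle s,s'\rangle)$. By Hoeffding's inequality for sampling without replacement \cite{Hoeffding}, its average over $s,s'$ is at most $e^{bj^2}$. By Cauchy-Schwarz, these terms contribute at most
\[\big(\E e^{2bN}\big)^{1/2}\big(\E[e^{2bj^2};j<j_0]\big)^{1/2}.\]
The generating function for cycles of a uniform permutation gives
\[\E e^{2bN}\le\prod_{i\le m}\big(1+(e^{2b}-1)/i\big)\to1.\]
For $j<j_0$ we have $bj^2=O(j)$, and $bj^2\to0$ for each fixed $j$. Dominated convergence against $1/(j-1)!$ bounds the second factor by $1+o(1)$. This completes the proof.

\end{document}
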